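# Growth or Stagnation of Equilibrium Portfolios under the Utility-Variance Criterion in One-Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the long-horizon performance of the time-consistent equilibrium for the utility-variance criterion on log returns. The market has one stock, one factor with correlation $\rho\neq0$, bounded Lipschitz time-homogeneous coefficients, and an interest rate with a positive lower bound. Although cash grows exponentially, the certainty equivalent of equilibrium wealth can remain bounded over all horizons. For a reflected or periodic factor, its growth rate is either zero or the rate of a hedging portfolio that does not depend on the variance weight $\gamma$. If, in addition, the interest rate is not constant and $|\rho|<1$, there is a finite, sharp risk-aversion threshold above which the certainty equivalent is bounded for every $\gamma>0$. With a constant interest rate and $|\rho|<1$, we construct markets where it is bounded for every $\gamma\le1$ but grows at the riskless rate for large $\gamma$. For a factor on the real line, we prove boundedness when the rate is not constant, $|\rho|<1$, and risk aversion is sufficiently high.

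## 1 Introduction

Expected utility (Merton, 1969) and variance (Markowitz, 1952) are the two classical ways to evaluate a portfolio. Wong et al. (2017) and Bensoussan et al. (2022) combine them for an investor who can commit. Cao, Liang, Wang and Yu (2025) combine them at the level of log returns. With $R=\log W$ denoting log wealth, their criterion is

$$J(t,\pi)=-\frac1\zeta\,\mathbb E_t\big[e^{-\zeta(R_T-R_t)}\big]-\frac\gamma2\operatorname{Var}_t[R_T],\qquad \zeta,\gamma>0. \tag{1.1}$$

This criterion is time-inconsistent, and they seek an equilibrium among the investor's selves in the sense of Strotz (1955). They derive a coupled quadratic BSDE system and solve it for $\rho=0$ or under a bounded trading constraint. For $\rho\ne0$ they construct an approximate equilibrium. The horizon $T$ is fixed throughout their analysis.

We ask what the equilibrium earns as the horizon grows. The first term of (1.1) is a power utility of wealth, with certainty equivalent

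$$\mathrm{CE}(T)=\big(\mathbb E[(W_T/W_0)^{-\zeta}]\big)^{-1/\zeta}.$$

Suppose the interest rate is at least $\underline r>0$. Then cash achieves $\mathrm{CE}(T)\ge e^{\underline rT}$. So do Merton's portfolio, the equilibrium for $\rho=0$, and the approximate equilibrium. *Does the certainty equivalent of the exact equilibrium grow as well?*

It need not grow at all. Under Assumption 2.1 below, we prove the following.

1. On a compact factor space, $T^{-1}\log\mathrm{CE}(T)$ converges either to $0$ or to a rate $g(\zeta)$ that is independent of $\gamma$. The limit is zero for all $\gamma$ exactly when $\zeta\ge\zeta^*$, where $\zeta^*$ is determined by two linear eigenvalue problems. The threshold is finite exactly when the interest rate is not constant and $|\rho|<1$. For $\zeta>\zeta^*$, $\mathrm{CE}(T)$ stalls at order $\gamma^{-1/\zeta}$ (Theorem 4.2).
2. For any constant interest rate, any $\zeta$ and any $0<|\rho|<1$, there are markets in which $\mathrm{CE}(T)$ is bounded for all $\gamma\le1$ and grows at the riskless rate for all large $\gamma$. At long horizons, an arbitrarily small variance penalty then makes the equilibrium worse than cash in both terms of (1.1) (Theorem 5.2).
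3. On the real line, with no ergodicity assumption, $\mathrm{CE}(T)$ is bounded if the interest rate is not constant, $|\rho|<1$, and $\zeta$ is sufficiently large (Theorem 5.4).

The cause is a feedback. The equilibrium averages a Merton demand and a variance-hedging demand, with relative weight proportional to $\mathrm{CE}^{-\zeta}/\gamma$. Growth therefore hands the portfolio over to the hedge. An imperfect hedge can lose certainty equivalent, which raises the weight of the Merton demand again. The certainty equivalent is then held where the two weights are comparable.

We now compare this with earlier work. Portfolio turnpikes in factor models (Guasoni and Robertson, 2012; Guasoni et al., 2014; Yamamichi, 2025) concern optimizers, who cannot do worse than cash. The variance-hedging demand is due to Basak and Chabakauri (2010) and, for log returns, to Dai et al. (2021). In their criteria the weight of the variance is exogenous, so the feedback is absent. Zhang (2023) shows by a deterministic example that an equilibrium can be Pareto dominated. We know of no earlier long-horizon analysis of (1.1).

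The main technical step is a Harnack-type inequality that couples the two equations of the equilibrium system (Lemma 3.3). It gives bounds that are uniform in $T$ and $\gamma$. The same estimates supply the finite-horizon equilibrium, so its existence is not assumed. Deriving regularity of a system from scalar sub- and supersolutions is a classical idea; see Caffarelli (1982), Bensoussan and Frehse (2002), and Xing and Žitković (2018).

Section 2 sets up the model and Section 3 proves the uniform estimates. Section 4 establishes the dichotomy. Section 5 treats constant rates and the real line, and Section 6 concludes. Appendix A collects standard linear facts, and Appendix B contains the technical proofs.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the supremum and $L^1$ norms in the space variable, and $\operatorname{osc}w=\sup w-\inf w$. For a function of $(\tau,x)$, $w(\tau)$ means $w(\tau,\cdot)$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend on the market, $\rho$ and $\zeta$, but not on $\gamma$ or on time.

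## 2 Problem Formulation

Let $B,\bar B$ be Brownian motions with correlation $\rho$, and use the augmented filtration they generate. The factor space $E$ is a compact interval, a circle, or $\mathbb R$. The factor and the stock satisfy

$$dX_t=m(X_t)\,dt+d\bar B_t,\quad X_0=x_0,\qquad \frac{dS_t}{S_t}=(r+\sigma\theta)(X_t)\,dt+\sigma(X_t)\,dB_t,$$

where $r$ is the interest rate. On an interval, $X$ is reflected at the endpoints and all PDEs carry Neumann conditions. A circle represents a factor on $\mathbb R$ with periodic coefficients. A smooth nondegenerate factor volatility can be reduced to one by a change of variable.

**Assumption 2.1.** The functions $m,r,\theta,\sigma,1/\sigma$ are bounded and Lipschitz, $\underline r:=\inf r>0$, and $0<|\rho|\le1$.

This assumption is in force throughout. For a bounded progressively measurable proportion $\pi$ of wealth in the stock, put $u=\sigma\pi$. Then

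$$dR_t=a(u_t)\,dt+u_t\,dB_t,\qquad a(u):=r+\theta u-\tfrac12u^2.$$

We use the equilibrium notion of Cao et al. (2025), which follows Hu et al. (2012). Bounded strategies are admissible in their sense.

**Definition 2.2.** A strategy $\hat\pi$ is an *equilibrium* if, for every $t<T$ and every bounded $\mathcal F_t$-measurable $\eta$,

$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\big(J(t,\hat\pi+\eta\mathbf 1_{[t,t+\varepsilon)})-J(t,\hat\pi)\big)\le0\quad\text{a.s.}$$

Let $\tau=T-t$, $\mathcal L=\frac12\partial_{xx}+m\partial_x$ and $\square=\partial_\tau-\mathcal L$. Let $P_t$ be the semigroup of $X$. When $E$ is compact, $\langle\cdot\rangle$ denotes the average under the invariant law of $X$.

We write the Markovian system of Cao et al. (2025) for $(Y,\tilde Y)$ in the variables $\ell=-\zeta Y-\log\gamma$ and $k=-\tilde Y$. With

$$A=e^\ell,\qquad D=1+(1+\zeta)A,\qquad f=\tfrac12\ell_x^2-\zeta\rho u\ell_x+\tfrac12\zeta^2u^2\ge0,$$

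it reads

$$\square\ell=f-\zeta a(u),\qquad \square k=-a(u),\qquad \ell(0)=-\log\gamma,\quad k(0)=0, \tag{2.1}$$

$$Du=A\theta+\rho(A_x+k_x). \tag{2.2}$$

We shall also use the equivalent forms

$$A_\tau=\mathcal H_uA,\qquad \mathcal H_u:=\mathcal L-\zeta\rho u\,\partial_x+\zeta\big(\tfrac{1+\zeta}2u^2-\theta u-r\big), \tag{2.3}$$

$$\rho k_x=u+A\big((1+\zeta)u-\theta-\rho\ell_x\big). \tag{2.4}$$

**Proposition 2.3.** *System (2.1)–(2.2) has a global classical solution with $\ell,k,\ell_x,k_x$ bounded on bounded time intervals. For each $T$, the strategy $\hat\pi_t=u(T-t,X_t)/\sigma(X_t)$ is the only bounded equilibrium, and under it*

$$\gamma A(T-t,X_t)=\mathbb E_t[e^{-\zeta(R_T-R_t)}],\qquad k(T-t,X_t)=-\mathbb E_t[R_T-R_t]. \tag{2.5}$$

*Proof.* See Appendix B.3. ∎

From now on $\mathrm{CE}$ refers to $\hat\pi$, so that $\mathrm{CE}(T)=(\gamma A(T,x_0))^{-1/\zeta}$.

**Remark 2.4.** The feedback described in the introduction is visible when (2.2) is written as

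$$u=\Big(1-\frac1D\Big)\frac{\theta+\rho\ell_x}{1+\zeta}+\frac1D\,\rho k_x .$$

In Cao et al. (2025), both the equilibrium for $\rho=0$ and the approximate equilibrium have the form $u=\lambda\theta$ with $0\le\lambda\le1/(1+\zeta)$. For such strategies $\frac{1+\zeta}2u^2-\theta u\le0$. Hence $e^{\zeta\underline rt}W_t^{-\zeta}$ is a supermartingale, and their certainty equivalent is at least $e^{\underline rT}$.

## 3 Estimates Uniform in the Horizon

This section proves the following bounds.

**Theorem 3.1.** *Let $E$ be compact. For all $\gamma>0$ and $\tau\ge0$,*

$$|u|+|\ell_x|+|k_x|\le C,\qquad A^2\le\gamma^{-2}e^{-2\zeta\underline r\tau}+C. \tag{3.1}$$

By the local theory of semilinear equations (Lunardi, 1995, Chapter 7), (2.1)–(2.2) has a classical solution that continues as long as its $C^1$ norm in $x$ stays bounded. The four lemmas below concern this maximal solution and do not use Proposition 2.3. We extend $(\ell,k)$ to $\tau<0$ by its initial value and set $u=r=\theta=0$ there. The system then holds for all $\tau\ne0$.

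**Lemma 3.2.** *Put $\beta=\frac1{2(1+\zeta)}$ and $\Phi=k+\frac{A}{1+\zeta}$. For every $E$, with constants independent of $\rho$,*

$$\square k\ge\tfrac14u^2-C, \tag{3.2}$$

$$\square A^\beta\ge A^\beta\big(c(\ell_x^2+u^2)-C\big), \tag{3.3}$$

$$\square\Phi\le\rho u\Phi_x-\tfrac14Du^2+CD. \tag{3.4}$$

*Proof.* Inequality (3.2) is immediate. Next,

$$\square A^\beta=\beta A^\beta\Big(\tfrac{1-\beta}2\ell_x^2-\zeta\rho u\ell_x+\tfrac{\zeta(1+\zeta)}2u^2-\zeta\theta u-\zeta r\Big).$$

The quadratic part is positive definite because $(1-\beta)(1+\zeta)=\zeta+\frac12>\zeta\ge\zeta\rho^2$. This gives (3.3).

By (2.2), $\frac\zeta{1+\zeta}\rho A_x=Du-A\theta-\rho\Phi_x$. Substituting into (2.3) yields

$$\square\Phi=\rho u\Phi_x-\tfrac12\big(1+(2+\zeta)A\big)u^2+\Big(\frac A{1+\zeta}-1\Big)\theta u-\Big(1+\frac{\zeta A}{1+\zeta}\Big)r .$$

Young's inequality gives (3.4). ∎

Define

$$M(\tau)=\sup A(\tau),\qquad \Lambda(\tau)=1+\sup\Phi(\tau)-\inf k(\tau).$$

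Then $\Lambda$ is comparable to $1+M+\operatorname{osc}k$. For $s\ge\tau$, the maximum principle applied to (3.2) and (3.4) gives

$$\inf k(s)\ge\inf k(\tau)-C(s-\tau),\qquad \sup\Phi(s)\le\sup\Phi(\tau)+C\int_\tau^s\Lambda .$$

Since $k\le\Phi$, Gronwall's inequality shows, for every $E$, that

$$\Lambda(s)+\|k(s)-\inf k(\tau)\|\le C\Lambda(\tau),\qquad \tau\le s\le\tau+2. \tag{3.5}$$

The next lemma bounds both $\sup A$ and $\operatorname{osc}k$ by the smallest value of the denominator in (2.2).

**Lemma 3.3.** *If $E$ is compact, then*

$$c\Lambda(\tau)\le D(s,x)\le C\Lambda(\tau)\qquad\text{for }|s-\tau|\le1,\ x\in E. \tag{3.6}$$

*Proof.* Put $N=\langle A^\beta\rangle^{1/\beta}$ and $H=\langle A^\beta(1+\ell_x^2+u^2)\rangle$. By (3.3), we have $(N^\beta)'\ge cH-CN^\beta$ and $A^\beta(\tau+t)\ge e^{-Ct}P_tA^\beta(\tau)$. Together with (A.1), these give, for $\tau\le s\le\tau+2$,

$$N(\tau)\le CN(s),\qquad \inf A(\tau)\le C\inf A(s),\qquad N(\tau)\le C\inf A(\tau+1). \tag{3.7}$$

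They also give the first inequality below. The second holds because $E$ is one-dimensional:

$$\int_{\tau-1}^\tau H\le CN(\tau)^\beta,\qquad M^\beta\le N^\beta+\|(A^\beta)_x\|_1\le CH. \tag{3.8}$$

Averaging (3.2) and using (3.5), we get $\int_{\tau-1}^\tau\langle u^2\rangle\le C\Lambda(\tau-1)$. By Markov's inequality, some $s\in[\tau-1,\tau]$ satisfies both

$$H(s)\le CN(\tau)^\beta,\qquad \langle u^2(s)\rangle\le C\Lambda(\tau-1).$$

In particular $M(s)\le CN(\tau)$. Since $\rho\ne0$, integrating the absolute value of (2.4) gives

$$\operatorname{osc}k(s)\le C\langle u^2(s)\rangle^{1/2}+CM(s)^{1-\beta}H(s)\le C\Lambda(\tau-1)^{1/2}+CN(\tau).$$

Therefore

$$\Lambda(\tau)\le C\Lambda(s)\le C\Lambda(\tau-1)^{1/2}+CN(\tau).$$

By (3.7), the ratio $q=\Lambda/(1+N)$ satisfies $q(\tau)\le Cq(\tau-1)^{1/2}+C$. Its supremum $\bar q$ up to any time of existence is finite and satisfies $\bar q\le C\bar q^{1/2}+C$. Hence $q\le C$.

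For $|s-\tau|\le1$, (3.5) and (3.7) now give

$$\Lambda(\tau)\le C\Lambda(\tau-2)\le C\big(1+N(\tau-2)\big)\le C\big(1+\inf A(\tau-1)\big)\le CD(s,x).$$

Exchanging $s$ and $\tau$ gives $D(s,x)\le C\Lambda(s)\le CD(\tau,x)\le C\Lambda(\tau)$. ∎

The remaining two lemmas turn (3.6) into gradient bounds. They are proved in Appendices B.1 and B.2.

**Lemma 3.4.** *For any $E$, suppose (3.6) holds up to time $\tau_1$. Then $|A_x|+|k_x|\le C\Lambda$ and $|u|\le C$ up to time $\tau_1$, where $C$ also depends on the constants in (3.6).*

**Lemma 3.5.** *Let $E$ be compact and suppose $|u|\le K$ up to time $\tau_1$. Then $|\ell_x|+|k_x|\le C_K$ up to time $\tau_1$, with $C_K$ independent of $\rho$, $\gamma$ and $\tau_1$.*

*Proof of Theorem 3.1.* Lemmas 3.3–3.5 give the first bound. In particular the sources in (2.1) are bounded, so the solution is global.

Put $n=\rho k_x-u$. Then (2.2) reads $(1+\zeta)Au=A\theta+\rho A_x+n$, and (2.3) becomes

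$$\square A=\frac{\zeta}{2(1+\zeta)A}\big(n^2-(A\theta+\rho A_x)^2\big)-\zeta rA .$$

Consequently,

$$\square A^2\le n^2-2\zeta\underline rA^2\qquad(\tau>0). \tag{3.9}$$

Since $n$ is bounded, the maximum principle gives the second bound. ∎

## 4 Growth or Stagnation on a Compact Factor Space

Throughout this section $E$ is compact. We first identify the portfolio that remains when $A=0$, and then decide when the equilibrium approaches it.

### 4.1 The hedging portfolio and the threshold

Let $\psi>0$ be the principal eigenfunction of $\mathcal L-\rho\theta\partial_x-\rho^2r$, and write its eigenvalue as $-\rho^2g_0$. Set

$$\kappa=\rho^{-2}\log\psi,\qquad u^\circ=\rho\kappa_x .$$

This is a distortion transformation of the kind used by Zariphopoulou (2001). The eigenvalue equation becomes

$$\mathcal L\kappa=a(u^\circ)-g_0. \tag{4.1}$$

Thus $(k,u)=(\kappa-g_0\tau,u^\circ)$ solves the equation for $k$ and (2.2) with $A=0$. When $|\rho|=1$, $u^\circ$ replicates the long-maturity bond.

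Let $-\zeta g(\zeta)$ be the principal eigenvalue of $\mathcal H_{u^\circ}$, with eigenfunction $\phi>0$. If $W^\circ$ is the wealth under $u^\circ$, then $e^{\zeta g(\zeta)t}\phi(X_t)(W_t^\circ)^{-\zeta}$ is a martingale. Hence $g(\zeta)$ is the certainty-equivalent growth rate of $u^\circ$. Neither $u^\circ$ nor $g$ depends on $\gamma$.

**Proposition 4.1.** *We have $\underline r\le g_0\le\|r\|$ and*

$$g_0-\tfrac\zeta2(1-\rho^2)\|\kappa_x\|^2\le g(\zeta)\le g_0-\tfrac\zeta2\rho^2(1-\rho^2)\langle\kappa_x^2\rangle. \tag{4.2}$$

*If $r$ is constant or $|\rho|=1$, then $g\equiv g_0$, and we set $\zeta^*=\infty$. Otherwise $g$ has a unique zero $\zeta^*\in(0,\infty)$, is positive below it, and is negative above it.*

*Proof.* Testing the operator that defines $\psi$ on the function $1$, as in (A.6), gives the bounds on $g_0$. By (4.1),

$$e^{-\zeta\kappa}\mathcal H_{u^\circ}e^{\zeta\kappa}=-\zeta g_0+\tfrac12\zeta^2(1-\rho^2)\kappa_x^2,$$

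so (A.6) gives the lower bound in (4.2). For $l=\log\phi$,

$$-\zeta g(\zeta)=\mathcal Ll+\tfrac12(l_x-\zeta\rho u^\circ)^2+\tfrac12\zeta^2(1-\rho^2)(u^\circ)^2-\zeta a(u^\circ).$$

Averaging, and using $\langle a(u^\circ)\rangle=g_0$, gives the upper bound.

The function $\psi$ is constant exactly when $r$ is. Moreover, $-\zeta g(\zeta)=\lim_T T^{-1}\log\mathbb E[(W_T^\circ)^{-\zeta}]$ is convex in $\zeta$. If $r$ is not constant and $|\rho|<1$, then by (4.2) this function tends to $0$ at $0$, is negative near $0$, and tends to $+\infty$. The last claim follows. ∎

### 4.2 The dichotomy

We distinguish two behaviours.

- **(G) Growth.** We have $g(\zeta)>0$ and $\log\mathrm{CE}(T)=g(\zeta)T+O(1)$, and $\|u(\tau)-u^\circ\|\to0$ exponentially fast.
- **(S) Stagnation.** For all sufficiently large $T$,
$$c\gamma^{-1/\zeta}\le\mathrm{CE}(T)\le C\gamma^{-1/\zeta},\qquad \operatorname{Var}[R_T]\ge cT .$$

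Constants implicit in $O(\cdot)$ may depend on $\gamma$, as may the horizon from which (S) applies. The constants $c,C$ in (S) do not.

**Theorem 4.2.** *Let $E$ be compact.*

1. *If $\zeta>\zeta^*$, then (S) holds for every $\gamma>0$.*
2. *If $\zeta<\zeta^*$, then for each $\gamma>0$ exactly one of (G) and (S) holds. For all sufficiently large $\gamma$, it is (G).*
3. *If $\zeta=\zeta^*$, then $\log\mathrm{CE}(T)=O(\log T)$ for every $\gamma>0$.*

*In particular, $\lim_TT^{-1}\log\mathrm{CE}(T)$ exists and lies in $\{0,g(\zeta)\}$. It is zero for all $\gamma$ if and only if $\zeta\ge\zeta^*$.*

**Remark 4.3.** As $\gamma$ ranges over $(0,\infty)$, the growth rate takes at most two values. It never exceeds $\|r\|$, however large the risk premium is.

The proof uses the following stability estimate, proved in Appendix B.4.

**Lemma 4.4.** *There is $\alpha>0$, independent of $\gamma$, such that $\|u(\tau)-u^\circ\|\le C\big(e^{-\alpha\tau}+M(\tau)^\alpha\big)$ for all $\tau\ge0$.*

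*Proof of Theorem 4.2.* Write $g=g(\zeta)$. Let $\mathfrak n$ be the principal eigenmeasure of $\mathcal H_{u^\circ}$, as in (A.6), and put $y(\tau)=\log\int A(\tau)\,d\mathfrak n$. By Theorem 3.1,

$$\|\ell-y\|\le C,\qquad \limsup_{\tau\to\infty}y(\tau)\le C,\qquad |(\mathcal H_u-\mathcal H_{u^\circ})A|\le C|u-u^\circ|A .$$

Integrating (2.3) against $\mathfrak n$ gives $|y'+\zeta g|\le C\|u-u^\circ\|$. Hence $|y'|\le C$, and by Lemma 4.4,

$$|y'+\zeta g|\le C_*\big(e^{-\alpha\tau}+e^{\alpha y}\big). \tag{4.3}$$

If $g\ne0$, choose $\tau_0$ and $y_0$, independent of $\gamma$, such that the right side is at most $\zeta|g|/2$ in the region $\mathcal R=\{\tau\ge\tau_0,\ y\le y_0\}$.

*Case $g<0$.* In $\mathcal R$ we have $y'\ge\zeta|g|/2$. So eventually $y\ge y_0$, and then $c\le A\le C$.

*Case $g>0$.* If $(\tau,y(\tau))$ never enters $\mathcal R$, then again $c\le A\le C$ eventually. If it enters $\mathcal R$, it stays there and $y'\le-\zeta g/2$. The right side of (4.3) is then integrable, so $y+\zeta g\tau$ is bounded. With Lemma 4.4, this is (G). Since $y(\tau_0)\le-\log\gamma+C\tau_0$, the region is entered when $\gamma$ is large.

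*Case $g=0$.* The function $\tilde y=y-C_*\alpha^{-1}e^{-\alpha\tau}$ satisfies $\tilde y'\ge-Ce^{\alpha\tilde y}$. Thus $(e^{-\alpha\tilde y})'\le C$. As $y$ is bounded above, $y=O(\log\tau)$.

It remains to derive (S) from the eventual bound $c\le A\le C$. The estimate of $\mathrm{CE}$ follows from (2.5). The martingale $\mathbb E_t[R_T]=R_t-k(T-t,X_t)$ has quadratic variation density $n^2+(1-\rho^2)k_x^2$. By (3.9) and (A.5), for large $T$,

$$\operatorname{Var}[R_T]\ge\mathbb E\int_0^Tn^2(T-t,X_t)\,dt\ge2\zeta\underline r\,\mathbb E\int_0^TA^2(T-t,X_t)\,dt-\gamma^{-2}\ge cT.\qquad∎$$

The next result shows that an expansion around $\rho=0$ cannot detect stagnation.

**Proposition 4.5.** *Fix a compact $E$, the coefficients and $\zeta$. There is $\rho_0>0$ such that (G) holds for all $0<|\rho|\le\rho_0$ and all $\gamma>0$.*

*Proof.* Initially $|u|\le\|\theta\|$. As long as $|u|\le\|\theta\|+1$, Lemma 3.5 and (2.2) give $|u-A\theta/D|\le C|\rho|$, with $C$ independent of $\rho$. For small $|\rho|$, this bound therefore persists for all time.

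As in Remark 2.4, the zeroth-order coefficient of $\mathcal H_u$ is then at most $\zeta(C|\rho|-\underline r)\le-\zeta\underline r/2$. Hence $\mathrm{CE}(T)\ge e^{\underline rT/2}$, and Theorem 4.2 leaves only (G). ∎

## 5 Stagnation in Two Further Cases

In this section $|\rho|<1$, so that

$$f\ge\tfrac12(1-|\rho|)(\ell_x^2+\zeta^2u^2). \tag{5.1}$$

Both proofs show that a local average of $\ell$ cannot fall below a certain level. They start from a logarithmic estimate of the type used by Moser (1964).

Given a compact interval or arc $I\subset E$, let $\varphi$ be the multiple of $\big(1-\frac8\pi\operatorname{dist}(x,I)\big)^+$ that is nonnegative and has $\int\varphi^2dx=1$. Put

$$F(\tau)=\int\varphi^2\ell(\tau)\,dx,\qquad \mathcal E(\tau)=\int\varphi^2f(\tau)\,dx .$$

**Lemma 5.1.** *There is $C_0$, depending only on $\rho$, $\varphi$ and bounds for $m,r,\theta$ on $\operatorname{supp}\varphi$, such that, with $b=C_0(1+\zeta)$,*

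$$F'\ge\tfrac12\mathcal E-b,\qquad \sup_I|\ell-F|\le C_0\mathcal E^{1/2}. \tag{5.2}$$

*Suppose $K\ge3b+\log^+\gamma$ and $F$ reaches $-K$ for the first time at $\tau_1$. Then $\tau_1\ge3$, and*

$$\int_{\tau_1-t}^{\tau_1}\mathcal E\le2bt\quad(0\le t\le\tau_1),\qquad -K\le F\le3b-K\ \text{ on }[\tau_1-3,\tau_1]. \tag{5.3}$$

*Proof.* Integration by parts and (5.1) give

$$\int\varphi^2\mathcal L\ell=\int\varphi\ell_x(m\varphi-\varphi_x)\ge-C\mathcal E^{1/2}.$$

Since $a(u)\le r+\theta^2/2$, the first inequality in (5.2) follows from (2.1).

A point $x\in I$ can be joined to any $x'\in\operatorname{supp}\varphi$ by a segment on which $\varphi\ge\varphi(x')$. Hence $\varphi(x')|\ell(x)-\ell(x')|\le\int\varphi|\ell_x|\le C\mathcal E^{1/2}$. Multiplying by $\varphi(x')$ and integrating in $x'$ gives the second inequality.

The remaining claims follow by integrating the first inequality, using $F(0)=-\log\gamma$ and $F\ge F(\tau_1)$ on $[0,\tau_1]$. ∎

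### 5.1 A constant interest rate

For constant $r$ we have $u^\circ=0$, $g\equiv r$ and $\zeta^*=\infty$. Both alternatives in Theorem 4.2(2) can nevertheless occur in one market.

**Theorem 5.2.** *Let $E$ be $[0,\pi]$, or $[-\pi,\pi]$ with its endpoints identified. Let $m=0$, let $r>0$ be constant, and let $\zeta>0$ and $0<|\rho|<1$. There is $\Theta=\Theta(\zeta,\rho,r)$ with the following property. If*

$$|\theta(x)|\le1\ \text{ for }|x|\ge\pi/8,\qquad \|\theta\|_1>\Theta,$$

*then (S) holds for every $\gamma\in(0,1]$, while (G) holds with rate $r$ for all sufficiently large $\gamma$.*

**Remark 5.3.** The function $\theta$ can be smooth and positive, and monotone when $E$ is an interval. For each $\gamma\le1$ and all large $T$, cash has higher expected utility and lower variance than the equilibrium. Indeed, $J(0,\hat\pi)\le-c\gamma T$, whereas $J(0,0)\to0$. The certainty-equivalent growth rate is at least $r$ for Merton's investor ($\gamma=0$), is zero for $0<\gamma\le1$, and is $r$ for large $\gamma$.

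*Proof of Theorem 5.2.* In Steps 1 and 2, constants depend only on $\zeta,\rho,r$. Apply Lemma 5.1 with $I=\{|x|\ge\pi/4\}$ and $K=3b$. Suppose that $\gamma\le1$ and that $F$ reaches $-K$, first at time $\tau_1$. We show that $\|\theta\|_1\le C$.

The function $\Delta=\ell-\zeta k$ is initially constant and satisfies $\square\Delta=f\ge0$. Let $p_t$ be the transition density of $X$. Then $\Delta_x=w^I+w^{E\setminus I}$, where

$$w^{V}(\tau,x)=\int_0^\tau\!\!\int_V\partial_xp_{\tau-s}(x,x')f(s,x')\,dx'\,ds .$$

*Step 1: a bound on $f$ outside $I$.* By (5.3), $\int_0^{\tau_1}e^{-(\tau_1-s)/2}\mathcal E(s)\,ds\le C$. Together with (A.7), this gives

$$\int_{\tau_1-1}^{\tau_1}\big(\mathcal E+\|w^I\|_1\big)\,d\tau\le C .$$

Choose $\tau_2\in[\tau_1-1,\tau_1]$ at which the integrand is at most $C$. By (5.2) and (5.3), $A(\tau_2)\le C$ on $I$. Since $|\theta|\le1$ on $I$, (2.4) and (5.1) bound $k_x(\tau_2)$ in $L^1(I)$. The same then holds for $\Delta_x(\tau_2)$, and hence for $w^{E\setminus I}(\tau_2)$.

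For $x\in[3\pi/8,5\pi/8]$, the kernel in $w^{E\setminus I}$ has one sign, and (A.8) gives

$$-w^{E\setminus I}(\tau_2,x)\ge c\int_0^{\tau_2-1}e^{-(\tau_2-s)/2}\int_{E\setminus I}f(s)\,dx'\,ds .$$

Integrating over these $x$ and adding the contribution of $I$, we obtain

$$\int_0^{\tau_1-2}e^{-(\tau_1-s)/2}\|f(s)\|_1\,ds\le C. \tag{5.4}$$

*Step 2: a bound on $\theta$.* By (5.4) and (A.7),

$$\int_{\tau_1-3}^{\tau_1-2}\big(\|f\|_1+\|\Delta_x\|_1\big)\,d\tau\le C .$$

Choose a time in this interval at which the integrand is at most $C$. At that time, (5.1) gives $\|u\|_1+\|\ell_x\|_1\le C$, and hence $\|k_x\|_1\le C$. Since $|F|\le K$, we also have $\|\ell\|\le C$. By (2.2),

$$\|\theta\|_1=\Big\|\frac{Du-\rho k_x}{A}-\rho\ell_x\Big\|_1\le C=:\Theta .$$

*Step 3.* If $\|\theta\|_1>\Theta$ and $\gamma\le1$, it follows that $F>-K$ at all times. By Theorem 3.1, $\ell$ is then bounded below, which rules out (G). Theorem 4.2(2) completes the proof. ∎

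### 5.2 A factor on the real line

**Theorem 5.4.** *Let $E=\mathbb R$, let $0<|\rho|<1$, and suppose that $r$ is not constant. There is $\zeta_0$ such that, for each $\zeta\ge\zeta_0$, there is $C_\zeta$ with*

$$\sup_{T>0}\mathrm{CE}(T)\le C_\zeta\max\{1,\gamma^{-1/\zeta}\}\qquad\text{for all }\gamma>0 .$$

*Proof.* Assume $\zeta\ge1$. In this proof, constants depend on $\zeta$ only where a subscript says so. Take a compact interval $I$ on which $r$ is not constant.

*Step 1: two paths that meet.* Let $X^1,X^2$ be copies of the factor, driven by independent Brownian motions and started at a common point uniformly distributed on $I$. There are $p,\delta>0$ such that the following event $\Gamma$ has probability at least $p$. Both paths stay in the interior of $I$ on $[0,1]$, and at some $t\le1$,

$$X_t^1=X_t^2,\qquad \int_0^t\big(r(X^1_s)-r(X^2_s)\big)\,ds\ge\delta .$$

To see this, take interior points with $r(x_1)>r(x_2)$. Consider two continuous paths that start together, move quickly to $x_1$ and $x_2$, rest there, and swap positions just before time $1$. Every sufficiently close pair has the required properties. Such pairs have positive probability by Girsanov's theorem and the full support of Wiener measure.

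*Step 2: a lower bound on $F$.* Let $K\ge3b+\log^+\gamma$, and suppose $F$ reaches $-K$, first at time $\tau_1$. Choose $\tau_2\in[\tau_1-1,\tau_1]$ with $\mathcal E(\tau_2)\le2b$. By Lemma 5.1, $\ell(\tau_2)\le-K+C\zeta$ on $I$.

Along either copy $X$, evaluate all functions at $(\tau_2-t,X_t)$. Let $\vartheta$ be the first time at which $t=1$, or $X$ reaches $\partial I$, or $A\ge1/\zeta$. By (3.3), the stopped process $e^{-C_\zeta t}A^\beta$ is a supermartingale. Therefore

$$\mathbb P(A_\vartheta\ge1/\zeta)\le C_\zeta e^{-\beta K}. \tag{5.5}$$

The factor killed at $\partial I$ is symmetric with respect to its speed measure. Its law at every time therefore has density at most $C$ on $I$. By (5.1) and (5.3),

$$\mathbb E\int_0^\vartheta(\ell_x^2+\zeta^2u^2)\,dt\le C\zeta .$$

Before $\vartheta$, (2.4) gives $|\rho k_x|\le3|u|+(|\theta|+|\ell_x|)/\zeta$. Hence $\mathbb E\int_0^\vartheta(u^2+k_x^2)\,dt\le C/\zeta$. Since $dk_t=a(u)\,dt+k_x\,d\bar B_t$, Doob's inequality yields

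$$\mathbb E\sup_{t\le\vartheta}\Big|k_t-k_0-\int_0^tr(X_s)\,ds\Big|\le C\zeta^{-1/2}. \tag{5.6}$$

On $\Gamma$, the two copies have the same $k_0$, and the same $k_t$ at the meeting time. So, for at least one copy, either the event in (5.5) occurs or the supremum in (5.6) is at least $\delta/2$. Thus

$$p\le C\zeta^{-1/2}+C_\zeta e^{-\beta K}.$$

Choose $\zeta_0$ so that the first term is at most $p/2$. For $\zeta\ge\zeta_0$, this forces $K\le C_\zeta$. Enlarging $C_\zeta$, we conclude that $F\ge-C_\zeta-\log^+\gamma$ at all times.

*Step 3.* The density $p_1(x_0,\cdot)$ is bounded below on $\operatorname{supp}\varphi$. By (3.3) and Jensen's inequality,

$$A^\beta(T,x_0)\ge c_\zeta\int\varphi^2A^\beta(T-1)\,dx\ge c_\zeta e^{\beta F(T-1)} .$$

Hence $\gamma A(T,x_0)\ge c_\zeta\min\{1,\gamma\}$, which is the claim. ∎

## 6 Concluding Remarks

On a compact factor space and away from the critical risk aversion, a variance penalty of any size has one of two long-run effects. The equilibrium either converges to a pure hedge or stops accumulating certainty equivalent. The second outcome does not occur for $\rho=0$ or for the approximate equilibrium of Cao et al. (2025). This is consistent with their $O(\rho^2)$ estimate, which bounds the gain from local deviations at a fixed horizon.

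Several questions remain open. We do not determine whether $u(\tau)$ converges under (S), nor the exact set of weights $\gamma$ that stagnate when $\zeta<\zeta^*$. On the real line we obtain only an upper bound, and $\zeta_0$ is not claimed to be sharp. Finally, the proofs of Lemma 3.3 and of Section 5 use that the factor is one-dimensional.

## Appendix A. Standard Facts on the Factor Semigroup

**Positivity.** For compact $E$, the invariant density and the transition density $p_1$ are continuous and positive. Moreover $\langle\mathcal Lw\rangle=0$ for $w\in C^2$ satisfying the boundary condition, and

$$P_1w\ge c\langle w\rangle\qquad\text{for }w\ge0. \tag{A.1}$$

**Gradient bounds.** For every $E$, the function $(P_tw)_x$ solves $v_t=\mathcal Lv+m_xv$, with Dirichlet conditions on an interval. By the Feynman–Kac formula, for Lipschitz $w$ and $t\le1$,

$$|(P_tw)_x|\le CP_t|w_x|. \tag{A.2}$$

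Insert this into the identity $P_tw^2-(P_tw)^2=\int_0^tP_s\big((P_{t-s}w)_x^2\big)\,ds$. This gives the local Poincaré inequalities (see Bakry et al., 2014, Section 4.7)

$$ct\,|(P_tw)_x|^2\le P_tw^2-(P_tw)^2\le Ct\,P_t(w_x^2),\qquad t\le1. \tag{A.3}$$

In particular,

$$\|(P_tw)_x\|\le Ct^{-1/2}\operatorname{osc}w,\qquad t\le1. \tag{A.4}$$

For compact $E$ and $t\ge1$, (A.1) and (A.4) give $\|(P_tw)_x\|\le Ce^{-ct}\operatorname{osc}w$. We also use Duhamel's formula

$$w(\tau)=P_hw(\tau-h)+\int_0^hP_t\,\square w(\tau-t)\,dt. \tag{A.5}$$

**Principal eigenvalues.** Let $E$ be compact and $\mathcal H=\mathcal L+b\partial_x+V$, with $b$ and $V$ Lipschitz. By the Krein–Rutman theorem, $\mathcal H$ has a simple real eigenvalue $\lambda$ with a positive eigenfunction, and an associated probability eigenmeasure $\mathfrak n$. For positive $w\in C^2$ satisfying the boundary condition,

$$\int\mathcal Hw\,d\mathfrak n=\lambda\int w\,d\mathfrak n,\qquad\text{and hence}\qquad \inf\frac{\mathcal Hw}w\le\lambda\le\sup\frac{\mathcal Hw}w. \tag{A.6}$$

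**The kernels in Theorem 5.2.** On the circle, $p_t(x,x')=G_t(x-x')$. On the interval, $p_t(x,x')=G_t(x-x')+G_t(x+x')$. Here, with $q=e^{-t/2}$, Jacobi's triple product gives

$$2\pi G_t(z)=\sum_{j\in\mathbb Z}q^{j^2}e^{ijz}=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos z+q^{4j-2}).$$

Logarithmic differentiation shows that $-G_t'(z)\ge\frac12qG_t(z)\sin z$ on $[0,\pi]$. Thus $\|G_t'\|_1=2(G_t(0)-G_t(\pi))$, and the series gives

$$\int_E|\partial_xp_t(x,x')|\,dx\le C(1+t^{-1/2})e^{-t/2}. \tag{A.7}$$

If $x\in[3\pi/8,5\pi/8]$ and $|x'|\le\pi/4$, then $x\pm x'\in[\pi/8,7\pi/8]$. Since $G_t\ge c$ for $t\ge1$, such points satisfy

$$-\partial_xp_t(x,x')\ge ce^{-t/2}\mathbf 1_{\{t\ge1\}}\qquad\text{for all }t>0. \tag{A.8}$$

## Appendix B. Technical Proofs

### B.1 Proof of Lemma 3.4

By (3.6), the values of $\Lambda$ at times at most one apart are comparable.

*Step 1: a modulus of continuity.* Fix $\tau\le\tau_1$. On $[\tau-1,\tau]\times E$, set

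$$w^1=\frac{k-\inf k(\tau-1)}{\Lambda(\tau)},\qquad w^2=\frac A{\Lambda(\tau)},\qquad v=\big(w^1,(w^2)^\beta\big),\qquad \chi=w^1+\frac{w^2}{1+\zeta}.$$

These functions are bounded by $C$, by (3.5) and (3.6). Each $w^i$ is an increasing Lipschitz function of $v^i$.

Lemma 3.2 gives $\square v^i\ge-C$ and $\square\Phi\le\Phi_x^2/D+CD$. By (3.6), it follows that $\square\chi\le C_1\chi_x^2+C$. Consequently,

$$\square e^{2C_1\chi}\le C,\qquad \square e^{-v^i}\le C-c|v^i_x|^2 .$$

Fix $x\in E$ and $0<\delta\le\frac12$, and put $\epsilon=|\log\delta|^{-1/2}$. Applying (A.5) to $e^{-v^i}$ gives

$$\int_0^1P_h\big(|v_x|^2(\tau-h)\big)(x)\,dh\le C .$$

Since $\int_\delta^{\sqrt\delta}dh/h=\frac12|\log\delta|$, some $h\in[\delta,\sqrt\delta]$ satisfies $hP_h\big(|v_x|^2(\tau-h)\big)(x)\le C\epsilon^2$.

Let $\bar v=P_hv(\tau-h)(x)$, and let $\bar w,\bar\chi$ be the corresponding values of $w,\chi$. By (A.3) and (A.4), for $|x'-x|\le\delta$,

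$$P_h|v(\tau-h)-\bar v|(x')\le C\epsilon+C\delta h^{-1/2}\le C\epsilon .$$

Now apply (A.5) to $v^i$ and to $e^{2C_1\chi}$, which is a Lipschitz function of $v$. As $h\le C\epsilon$, we obtain

$$w^i(\tau,x')\ge\bar w^i-C\epsilon\quad(i=1,2),\qquad \chi(\tau,x')\le\bar\chi+C\epsilon .$$

Because $\chi$ is a positive combination of $w^1$ and $w^2$, these three inequalities imply $|w(\tau,x')-\bar w|\le C\epsilon$. So, over distances at most $\delta$, both $A(\tau)$ and $k(\tau)$ vary by at most $C\Lambda(\tau)|\log\delta|^{-1/2}$.

*Step 2: the gradient.* Let

$$G=\sup_{\tau\le\tau_1}\frac{\|A_x(\tau)\|+\|k_x(\tau)\|}{\Lambda(\tau)}<\infty .$$

By (2.2) and (3.6), $|u|\le C(1+G)$. Hence $|\square A|+|\square k|\le C\Lambda(1+G^2)$.

Differentiate (A.5) for $A$ and $k$, with $h=\delta^2$. Split the datum at time $\tau-h$ into its piecewise linear interpolant, with mesh in $[\delta/2,\delta]$, and a remainder. Apply (A.2) to the interpolant, and (A.4) to the remainder and the source. By Step 1, for all $\delta$ below a fixed constant,

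$$G\le C_2\big(\delta^{-1}|\log\delta|^{-1/2}+\delta(1+G^2)\big).$$

If $G$ is large, take $\delta=1/(4C_2G)$. This gives $\frac12\le4C_2^2\big(\log(4C_2G)\big)^{-1/2}$, so $G\le C$. ∎

### B.2 Proof of Lemma 3.5

Here constants may depend on $K$ but not on $\rho$. The source of $k$ is bounded. The gradient bound for $P_t$ in Appendix A is integrable over $(0,\infty)$, so (A.5) gives $|k_x|\le C$.

By (2.3) and the maximum principle, $M(s')\le e^{C(s'-s)}M(s)$ for $s'\ge s$. The constants in (3.7) and (3.8) do not depend on $\rho$. Those estimates provide $s\in[\tau-2,\tau-1]$ with

$$M(\tau)\le CM(s)\le CN(\tau-1)\le C\inf A(\tau).$$

Together with (3.7), this makes all values of $A$ on $[\tau-1,\tau]\times E$ comparable.

Let $G=\sup_{\tau\le\tau_1}\|A_x(\tau)\|/M(\tau)$. Since $|\square A|\le C(|A_x|+A)$, (A.4) and (A.5) give $G\le C\delta^{-1}+C\delta(1+G)$ for all $\delta\le1$. A small fixed $\delta$ yields $G\le C$, and hence $|\ell_x|\le C$. ∎

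### B.3 Proof of Proposition 2.3

*Global existence.* For any $E$, iterating (3.5) bounds $\Lambda$, $D$ and $|k|$ up to time $T$, by a constant depending on $T$ and $\gamma$. Since $\Lambda,D\ge1$, (3.6) holds with such constants. Lemma 3.4 then bounds $A_x$ and $k_x$, while (3.3) gives $A\ge e^{-CT}/\gamma$. So the $C^1$ norm of $(\ell,k)$ cannot blow up.

*Verification.* Evaluate all functions at $(T-s,X_s)$. By Itô's formula, $e^{-\zeta R_s}A_s$ and $R_s-k_s$ are martingales, which proves (2.5).

Fix $t$ and $\eta$, and put $h_s=\sigma(X_s)\eta$. The perturbation in Definition 2.2 changes $R_T$ by

$$\xi=\int_t^{t+\varepsilon}\big(h(\theta-u)-\tfrac12h^2\big)\,ds+\int_t^{t+\varepsilon}h\,dB .$$

The utility is concave and the variance is convex. Hence the change in $J$ is at most $\mathbb E_t[Q_T\xi]$, where $Q$ is the martingale

$$Q_s=\gamma e^{-\zeta(R_s-R_t)}A_s-\gamma(R_s-k_s-R_t+k_t),\qquad s\ge t .$$

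By integration by parts,

$$\mathbb E_t[Q_T\xi]=\mathbb E_t\int_t^{t+\varepsilon}\Big(Q_s\big(h(\theta-u)-\tfrac12h^2\big)\,ds+h\,d[Q,B]_s\Big).$$

The integrands are continuous and have integrable suprema. After division by $\varepsilon$, this expression converges to

$$\gamma h_t\big(A\theta+\rho(A_x+k_x)-Du\big)-\tfrac12\gamma Ah_t^2=-\tfrac12\gamma Ah_t^2\le0 .$$

*Uniqueness.* Let $u'/\sigma$ be a bounded equilibrium. Define the bounded processes $A',k'$ by the right sides of (2.5), and write $d[A',B]=p'dt$ and $d[k',B]=q'dt$. In this notation, Theorem 3.1 of Cao et al. (2025) states that

$$\big(1+(1+\zeta)A'\big)u'=A'\theta+p'+q' .$$

The drifts of $k'$ and $A'$ are, respectively,

$$a(u')\qquad\text{and}\qquad \zeta u'p'-\zeta A'\big(\tfrac\zeta2u'^2-a(u')\big),$$

and their martingale parts are square integrable. The same relations hold for $(u,A,k)$, with the bounded processes $p=\rho A_x$ and $q=\rho k_x$.

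Write $u'p'-up=u'(p'-p)+p(u'-u)$. Then $|u'-u|$ and the differences of the drifts are all bounded by a constant times $|A'-A|+|p'-p|+|q'-q|$. The terminal values agree. The standard $L^2$ estimate for Lipschitz BSDEs therefore gives $(A',k')=(A,k)$, and $u'=u$ almost everywhere. ∎

### B.4 Proof of Lemma 4.4

By Theorem 3.1 and (2.4), $|u-\rho k_x|\le CM$. Also $|\square\ell|\le C$, so $M(s)\le e^{C|s-\tau|}M(\tau)$.

Put $z=k-\kappa+g_0\tau$. Then $\operatorname{osc}z\le C$, and by (4.1),

$$\square z=a(u^\circ)-a(u)=\tilde b\,z_x+\omega,\qquad \tilde b=\rho\big(\tfrac12(u+u^\circ)-\theta\big),\qquad |\tilde b|\le C,\quad |\omega|\le CM .$$

Fix $\tau\ge0$. Let $\mathbb Q_x$ be the law on $[0,1]$ of the factor started at $x$ with the additional drift $\tilde b(\tau+1-t,\cdot)$. Then

$$\big|z(\tau+1,x)-\mathbb E^{\mathbb Q_x}[z(\tau,X_1)]\big|\le CM(\tau+1).$$

By Girsanov's theorem, the Cauchy–Schwarz inequality and (A.1), every Borel set $V$ satisfies

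$$\mathbb Q_x(X_1\in V)\ge c\big(P_1\mathbf 1_V(x)\big)^2\ge c\langle\mathbf 1_V\rangle^2 .$$

Consider the set where $z(\tau)$ is at least the midpoint of its range, and the set where it is at most that midpoint. One of them has invariant measure at least $\frac12$. Taking it as $V$ gives

$$\operatorname{osc}z(\tau+1)\le(1-c)\operatorname{osc}z(\tau)+CM(\tau+1).$$

Next, (A.4), (A.5) and the singular Gronwall inequality (Henry, 1981, Lemma 7.1.1) give

$$\|z_x(\tau+1)\|\le C\big(\operatorname{osc}z(\tau)+M(\tau+1)\big).$$

Iterating the oscillation estimate, we obtain, for every integer $0\le j\le\tau$,

$$\|u(\tau)-u^\circ\|\le C\big(e^{-cj}+e^{C_3j}M(\tau)\big).$$

If $M(\tau)\ge1$, the lemma follows from the boundedness of $u$. Otherwise, take $j=\big\lfloor\min\{\tau,\ |\log M(\tau)|/(2C_3)\}\big\rfloor$. ∎
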